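# The Price of a Shrinking Threshold: An Exact Consensus Criterion for Hybrid Byzantine Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid detector isolates a neighbor whose messages are fewer than $M$ steps apart, or whose estimate jumps by more than a threshold $\varphi(k)$. Shrinking the threshold confines attackers, but normal agents must pass the same tests. This paper determines what that costs when the attackers know the detector.

We consider deterministic synchronous protocols without signatures, smooth strongly convex costs, and a symmetric convex decision set of radius $R$. The graph is $r$-isolatable and has at most $3r$ agents or a cut of at most $2r$ agents. Normal agents must always pass the tests, reach the exact optimum if the attackers are absent or isolated, and stay within $\theta(k)$ of their normal neighbors under every attack. For nonincreasing $\varphi$ and $\theta\downarrow0$, this is possible if and only if
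$$\liminf_{b\to\infty}\ \inf_{m\ge b}\Big\{b\,\theta(m)+\frac1M\sum_{l=b+1}^{m}\varphi(l)\Big\}\ge R .$$
For example, when $R<\infty$, the threshold $\varphi(k)\sim M\nu/(k\ln k)$ gives the optimal consensus exponent $e^{-R/\nu}$. With a summable threshold, an undetected attack keeps two normal agents apart forever.

## I. Introduction

In distributed optimization, the agents of a network minimize a sum of private costs by exchanging messages with their neighbors. Byzantine agents may send anything. One defense is to test each neighbor's messages and cut the link when a test fails.

Yan, Yan, Lv, Dong and Xia [1] proposed a hybrid test for event-triggered networks. One part limits how often a neighbor transmits, and the other limits how far its value moves between transmissions. Together they impose a speed limit, which tightens as the error threshold shrinks.

### A. Related Works and Motivations

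Filtering methods [2], [3] tolerate attackers that are never identified, but need highly robust graphs and give up exact optimality. The estimator of [4] uses a decaying threshold and either converges or raises a flag. The method of [5] converges to a neighborhood of the optimum when attackers are only partly isolated. In [1], the graph stays connected after $r$ isolations, and exact optimality is obtained under the assumption that every attacker is caught. Small thresholds are recommended there to make this assumption plausible.

However, a normal agent that has been misled must correct its estimate, and the speed limit applies to the correction too. This suggests a question that, to our knowledge, has not been asked:

*How fast may the threshold shrink if the normal agents must still reach consensus against attackers who know the detector?*

The closest results come from distributed computing. Exact Byzantine agreement requires more than $3r$ agents and connectivity above $2r$ [6]. Recent geometric rates for approximate agreement, such as [7], also assume more than $3r$ agents. Below this bound, Lamport [8] obtained error of order $1/k$ after $k$ rounds on complete graphs, by requiring the correct value only in fault-free runs. Fischer, Lynch and Merritt [9] used covering graphs to rule out exact weak agreement when either bound fails.

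The order $1/k$ under a lax detector goes back to the ideas of [8], [9] and is not the contribution here. Neither work limits the motion of the outputs, and we show that such a limit changes the rate.

### B. Contributions and Organization

On isolatable networks where exact agreement is impossible, and in the model of Section II, we prove the following.

- One inequality characterizes all achievable pairs of threshold and disagreement bound, including the boundary case (Theorem 1). It does not depend on the graph or the dimension.
- Tightening the threshold costs no consensus rate down to $\varphi(k)\sim MR/k$. Below that, the optimal constant grows exponentially, and then the exponent falls (Corollary 1).
- Summable thresholds force permanent disagreement. For quadratic costs, $M=1$, and thresholds that allow the optimum to be reached after start-up, we determine its size up to a shift of $O(N)$ steps (Theorem 2).

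Section II gives the model, Section III the protocol, and Section IV the attack. Section V proves the theorems, Section VI evaluates them on an example, and Section VII concludes. Section VIII contains the remaining proofs.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\Pi_Y$ is the projection onto $Y$, and $[x]_+=\max\{x,0\}$. Time intervals consist of integers.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on agents $1,\dots,N$, with $N\ge3$. The unknown Byzantine set $\mathcal B$ belongs to a family of *admissible* sets that is closed under taking subsets. The $r$-total and $r$-local models of [1] are examples. The normal agents form $\mathcal H=\mathcal V\setminus\mathcal B$.

**Assumption 1.** For every admissible $\mathcal B$, the graph $\mathcal G-\mathcal B$ is nonempty and connected.

In the $r$-total model, this says that $\mathcal G$ is $r$-isolatable.

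**Definition 1.** The network is *ambiguous* if three admissible sets cover $\mathcal V$, or if removing the union of two admissible sets disconnects $\mathcal G$.

In the $r$-total model, this means that $N\le3r$ or that $\mathcal G$ has a vertex cut of size at most $2r$. Networks that are not ambiguous support exact Byzantine agreement [6], [10], [11], so their normal agents can keep identical estimates.

### B. Attack Model and Hybrid Detector

Time is $k=0,1,2,\dots$, and a message sent at $k$ can be used from $k+1$ on. Receivers know which neighbor sent a message, and there are no signatures. Byzantine agents know everything, collude, and may send different messages to different neighbors.

Each normal agent holds an estimate $y_i(k)\in\mathbb R^q$, with $y_i(0)=0$. Its messages carry the current estimate and arbitrary auxiliary data. Whenever its estimate changes, it must send a message to every neighbor it has not isolated. A *protocol* is a deterministic rule by which each agent chooses estimates and messages from its cost and its past observations.

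Fix an integer $M\ge1$ and a positive nonincreasing sequence $\varphi$. Following [1], each normal agent applies two tests to each neighbor.

- **Trigger interval condition (TIC):** consecutive messages are at least $M$ steps apart.
- **Trigger error condition (TEC):** an estimate sent at $k$ is within $\varphi(k)$ of the previous one, which is initially $0$.

A neighbor that fails a test is *isolated*: its messages are discarded from then on. An attack is *undetected* if no test ever fails. Put
$$D(b,m)=\frac1M\sum_{l=b+1}^m\varphi(l).$$

**Lemma 1.** If a normal agent always passes the tests of a normal neighbor, then the path length of its estimate over $[b,m]$ is at most $D(b,m)+(1-1/M)\varphi(b+1)$.

*Proof:* Let the estimate jump at $l_1<\dots<l_n$ in $(b,m]$. For $u\ge2$, the value $\varphi(l_u)$ is at most the average of $\varphi$ over $(l_u-M,l_u]$. These blocks are disjoint and lie in $(l_1,m]$. The first jump is at most $\varphi(l_1)/M+(1-1/M)\varphi(b+1)$. ∎

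### C. Problem Formulation

Let $Y\subseteq\mathbb R^q$ be closed and convex, with $Y=-Y$ and $R=\sup_{y\in Y}\|y\|\in(0,\infty]$. Balls, boxes and $\mathbb R^q$ are included.

**Assumption 2.** Each cost $f_i:\mathbb R^q\to\mathbb R$ is $\sigma$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i\|\le\Gamma$ on $Y$. The constants $0<\sigma\le L$ and $2\sigma R\le\Gamma\le\infty$ are known.

Let $y^*_{\mathcal H}$ minimize $\sum_{i\in\mathcal H}f_i$ over $Y$.

**Problem 1.** Given a positive nonincreasing sequence $\theta\to0$, find a protocol with the following properties for all such costs, all admissible $\mathcal B$ and all attacks.

- **(P1)** No normal agent fails a test of a normal neighbor.
- **(P2)** If $\mathcal B=\emptyset$, or if every Byzantine agent is eventually isolated by all its normal neighbors, then $y_i(k)\to y^*_{\mathcal H}$ for all $i\in\mathcal H$.
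- **(P3)** Adjacent normal agents satisfy $\|y_i(k)-y_j(k)\|\le\theta(k)$ for all $k\ge1$.

If such a protocol exists, $\theta$ is *achievable*. By Assumption 1, any two normal agents are then within $(N-1)\theta(k)$ of each other. The answer will be expressed through
$$J=\liminf_{b\to\infty}\ \inf_{m\ge b}\{b\,\theta(m)+D(b,m)\}.\tag{1}$$

**Remark 1.** The estimate $y_i$ corresponds to the transmitted optimizer output of [1], and $\varphi^2$ to its error threshold. The tracking controller is not treated. Unlike [1], we give each hop a delay of one step, which the lower bounds use. We also apply the TEC only to the estimate, and not to auxiliary data.

## III. Alarm-Based Event-Triggered Optimization Algorithm

Throughout this section, assume $J\ge R$. The agents repeatedly compute a candidate optimum and move toward it. On learning of an inconsistency, an agent relays an alarm and retreats toward the origin. The retreat must be slow enough for the TEC, and nearly the same for neighbors alarmed one step apart. The links must also stay idle, so that the TIC does not delay alarms.

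### A. Schedule and Retreat Function

We have $\sum_k\varphi(k)=\infty$, since otherwise letting $m\to\infty$ in (1) gives $J=0$. By monotonicity, the sum also diverges along every arithmetic progression.

Build a set $\mathcal S$ of positive multiples of $M$, called *slots*, as follows. For $n=1,2,\dots$, add points at spacing $nM$ until their thresholds sum to at least $1$. Then $\sum_{k\in\mathcal S}\varphi(k)=\infty$, and the gaps of $\mathcal S$ tend to infinity.

An instant is *usable* if it is a slot or is at distance at least $M$ from every slot. The usable instants have density one. Write $a^+$ for the first usable instant after $a$.

Choose $R_p\uparrow R$ and $\epsilon_p\downarrow0$ with $R_p>0$, $0<\epsilon_p<1$ and $R_p+\epsilon_p<R$. Epoch $p\ge1$ is marked by slots $t_p<s_p<u_p<t_{p+1}$. For $a\ge s_p$, let $n_p(a)$ count the usable instants in $(s_p,a]$, and define
$$g_p(a,k)=\inf_{m\ge k+M}\{n_p(a)\theta(m)+D(k+M,m)\},\tag{2}$$
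$$\lambda_p(a,k)=(1-\epsilon_p)\min\Big\{1,\frac{[g_p(a,k)-\epsilon_p]_+}{R_p}\Big\}.\tag{3}$$
Set $\lambda_p(\infty,k)=1-\epsilon_p$ and $\lambda_0\equiv0$. An agent alarmed at time $a$ will scale candidate $p$ by $\lambda_p(a,k)$. Note that $\lambda_p(s_p,k)=0$. Formula (2) is modeled on McShane's Lipschitz extension [12].

**Lemma 2.** The epochs can be chosen, using only $N,M,R,\varphi,\theta$, so that the following hold.

- **(S1)** $[t_p,s_p)$ contains at least $(p+1)N$ slots, and $\lambda_{p-1}(a,k)=0$ whenever $a<t_p$ and $k\ge s_p$.
- **(S2)** $[s_p,u_p)$ contains at least $N$ slots, and $\lambda_p(a,k)=1-\epsilon_p$ whenever $k\ge u_p$ and $a\ge k-M$.
- **(S3)** There is a nondecreasing weight $\mu_p$ that is $0$ on $[t_p,u_p]$ and $1$ at $t_{p+1}$. It changes only at slots $k$, by at most $\epsilon_p\varphi(k)/(2R_p)$.

Moreover,
$$R_p|\lambda_p(a,k)-\lambda_p(a,k-M)|\le(1-\epsilon_p)\varphi(k),\tag{4}$$
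$$R_p|\lambda_p(a^+,k)-\lambda_p(a,k)|\le\theta(k+M).\tag{5}$$

*Proof:* See Section VIII-A. ∎

### B. The Protocol

**Algorithm 1** (agent $i$; isolated neighbors are ignored).

1. *Candidate.* At $t_p$, clear the flag and set $x_i=0$. Perform the following iteration $p$ times, using $N$ consecutive slots each time.
   - Start a table with one entry per agent. Entry $i$ is $\nabla f_i(x_i)$, and the others are blank.
   - Send the table at each slot. After each of the first $N-1$ slots, fill blank entries with received entries of norm at most $\Gamma$, breaking ties by the sender's label.
   - Raise the flag if, at the last slot, some neighbor's table is missing or differs from one's own.
   - Set $x_i\leftarrow\Pi_Y(x_i-\Sigma_i/(NL))$, where $\Sigma_i$ is the sum of the nonblank entries.

   During $N$ further slots, report the flag, and raise it if a neighbor reports one. Let $z_i^p$ be the projection of $x_i$ onto the ball of radius $R_p$ about $0$.

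2. *Alarms.* Send an alarm:
   - **(A1)** at $s_p$, if the flag is raised or an alarm was sent by $i$ during $[t_p,s_p)$;
   - **(A2)** at $a^+$, if a neighbor sent an alarm at $a\in[s_p,s_{p+1})$ and $i$ sent none during $[s_p,a]$.

   Let $a_i^p\in[s_p,\infty]$ be the time of the first alarm that $i$ sends at or after $s_p$.

3. *Estimate.* Keep $y_i=0$ before $t_1$. At each multiple $k$ of $M$ in $[t_p,t_{p+1}]$, set
$$y_i(k)=(1-\mu_p(k))\,\lambda_{p-1}(a_i^{p-1},k)\,z_i^{p-1}+\mu_p(k)\,\lambda_p(a_i^p,k)\,z_i^p,\tag{6}$$
and hold this value until the next multiple.

4. *Triggers.* Send one message to all neighbors at each instant that is a slot, an alarm time, or a time at which $y_i$ changes.

The two instances of (6) at $t_{p+1}$ agree. The rule is causal: by (S2), a term with nonzero weight depends on its alarm time only if that time is earlier than $k-M$. Comparing relayed values and aborting on a mismatch is a standard device; see [13].

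**Lemma 3.** Suppose that normal agents do not isolate each other. In epoch $p$, either every normal agent is flagged, or all normal agents hold the same candidate $z^p$ and
$$\|z^p-y^*_{\mathcal H}\|\le\frac{|\mathcal B|\Gamma}{|\mathcal H|\sigma}+\eta_p,\tag{7}$$
where $\eta_p\to0$ does not depend on the attack. If $\mathcal B=\emptyset$, or all Byzantine agents are isolated by their normal neighbors before $t_p$, then no normal agent is flagged and the first term in (7) can be dropped.

*Proof:* See Section VIII-B. ∎

**Lemma 4.**

(a) An alarm sent by a normal agent during $(s_p,s_{p+1})$ is its first since $t_p$.

(b) If $i,j$ are adjacent normal agents that do not isolate each other, then $a_i^p$ and $a_j^p$ are equal or are consecutive usable instants.

*Proof:* (a) Such an alarm is sent by (A2), at $a^+$ for some $a\ge s_p$. The agent sent none during $[s_p,a]$. It sent none during $(a,a^+)$, which has no usable instant. Since it sent none at $s_p$, rule (A1) shows that it sent none during $[t_p,s_p)$.

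(b) Let $a=a_i^p$ lie in $[s_{p'},s_{p'+1})$, where $p'\ge p$. Either $j$ sent an alarm during $[s_{p'},a]$, or it sends one at $a^+$. Hence $a_j^p\le(a_i^p)^+$, and symmetrically. ∎

## IV. Attacks That Evade Detection

The next lemma adapts the covering argument of [9]. Fix $w\in Y$. Call *run $+$* and *run $-$* the attack-free executions in which every cost is $\frac\sigma2\|y-w\|^2$ and $\frac\sigma2\|y+w\|^2$, respectively. These costs satisfy Assumption 2.

**Lemma 5.** Let the network be ambiguous and satisfy Assumption 1, and let a protocol satisfy (P1). There is a connected infinite graph $\widetilde{\mathcal G}$ of copies of agents, each with an estimate trajectory, such that:

(a) any two adjacent copies have the trajectories of two adjacent normal agents under some undetected attack;

(b) for each $b\ge0$, there are copies $x^+$ and $x^-$ at distance at most $2b+N$ whose estimates up to time $b$ are those of their originals in runs $+$ and $-$, respectively.

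*Proof:* We first partition $\mathcal V$ into nonempty sets $P_0,\dots,P_{\ell-1}$.

- If three admissible sets cover $\mathcal V$, take $\ell=3$ with all parts admissible. This is possible because $N\ge3$ and subsets of admissible sets are admissible.
- Otherwise take $\ell=4$, with $P_1,P_3$ admissible and no edge between $P_0$ and $P_2$. Both $P_1$ and $P_3$ are nonempty by Assumption 1.

*The graph.* For $n\in\mathbb Z$, layer $n$ consists of the copies $(i,n)$ with $i\in P_{n\bmod\ell}$. Join $(i,n)$ to $(j,n')$ when $ij\in\mathcal E$ and $|n-n'|\le1$. A copy of $i$ then has exactly one adjacent copy of each neighbor $j$, except that it has none when $\ell=4$ and $ij$ joins $P_1$ to $P_3$.

A *window* consists of layers $\{n,n+1\}$ if $\ell=3$, and of layers $\{2n,2n+1,2n+2\}$ if $\ell=4$. Each window induces a copy of $\mathcal G-P$, where the missing part $P$ is admissible. Every edge lies in a window, windows are connected, and consecutive windows overlap. Hence $\widetilde{\mathcal G}$ is connected.

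*The trajectories.* Give sign $-$ to layers $n\le0$ and sign $+$ to layers $n\ge1$. Each copy runs its original's rule with the cost of its sign. If a copy of $i$ has no adjacent copy of a neighbor $j$, feed it the messages that $j$ sends to $i$ in the run of its sign.

*Part (a).* Fix a window with missing part $P$. In $\mathcal G$, take $\mathcal B=P$ and give each normal agent the cost of its copy in the window. Let each $j\in P$ send to each normal neighbor what that neighbor's copy receives in the name of $j$. By induction on time, the normal agents behave as their copies do.

Applying (P1) to every window shows that all messages on edges of $\widetilde{\mathcal G}$ pass both tests. The replayed messages pass them as well, because they come from attack-free runs. All these attacks are therefore undetected.

*Part (b).* A message travels one edge per step. By induction, a copy at distance $d$ from the copies of the other sign behaves as in the run of its own sign at all times $k<d$.

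Choose $x^-$ at distance $b+1$ from the $+$ copies, and $x^+$ at distance $b+1$ from the $-$ copies. The corresponding shortest paths end in layers $1$ and $0$. These layers share a window, which has at most $N-1$ vertices. So $x^-$ and $x^+$ are at distance at most $2(b+1)+N-2$. ∎

## V. Convergence Analysis

### A. The Exact Criterion

**Theorem 1.** Let Assumptions 1 and 2 hold on an ambiguous network. Then $\theta$ is achievable if and only if $J\ge R$.

Necessity holds even if (P2) is required only for $\mathcal B=\emptyset$. When $J\ge R$, Algorithm 1 solves Problem 1 on every network satisfying Assumption 1, without knowing the topology or the admissible family.

*Proof of necessity:* Fix $w\in Y$. Let $e(b)$ be the largest distance from an estimate to the optimum at time $b$ in runs $+$ and $-$. By (P2), $e(b)\to0$.

The copies $x^\pm$ of Lemma 5 have estimates at least $2\|w\|-2e(b)$ apart at time $b$. By (P3) and Lemma 5(a), their estimates are at most $(2b+N)\theta(m)$ apart at any time $m\ge b$. Lemma 1 bounds their motion in between, so
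$$\|w\|\le b\,\theta(m)+D(b,m)+e(b)+\tfrac N2\theta(b)+\varphi(b+1).\tag{8}$$
If $\varphi\to0$, this gives $J\ge\|w\|$.

Otherwise $\varphi\ge\varphi_0>0$. For $m=b$ there is no motion, so the same comparison gives $\liminf_b b\,\theta(b)\ge\|w\|$. If $m-b\ge M\|w\|/\varphi_0$, then $D(b,m)\ge\|w\|$. For the remaining $m$ we have $b/m\to1$, so $b\,\theta(m)\ge\|w\|-o(1)$. Again $J\ge\|w\|$.

Taking the supremum over $w$ gives $J\ge R$.

*Proof of sufficiency:* We check the requirements for Algorithm 1.

*Step 1: TEC.* Let $k-M$ and $k$ be multiples of $M$ in $[t_p,t_{p+1}]$. Both scaled candidates in (6) have norm at most $R_p$. By (4) and $\epsilon_{p-1}\ge\epsilon_p$, each moves by at most $(1-\epsilon_p)\varphi(k)$. By (S3), the change of weight adds at most $\epsilon_p\varphi(k)$. Hence the jump is at most $\varphi(k)$.

*Step 2: TIC.* Slots and changes of estimate occur at multiples of $M$. It remains to consider an alarm of agent $i$ at a time $a\notin\mathcal S$, say $s_p<a<s_{p+1}$.

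Since $a$ is usable, $I=(a-M,a+M)$ contains no slot, and so $I\subset(s_p,s_{p+1})$. By Lemma 4(a), $I$ contains no other alarm of $i$. The same lemma gives $a_i^p=a$ and, for $p\ge2$, either $a_i^{p-1}=a$ or $a_i^{p-1}<t_p$.

Let $k\in I$ be a multiple of $M$, so that $k-M\ge s_p$. The weights at $k-M$ and $k$ are equal, and only candidates $p-1$ and $p$ can have nonzero weight. For such a candidate there are two cases.

- Its alarm time is $a$. Since $a>k-M$, its factor $\lambda$ is the same at both instants by (S2).
- It is candidate $p-1$, with alarm time before $t_p$. Its factor is zero at both instants by (S1).

Thus $y_i$ does not change in $I$, and the alarm is the only trigger there. Steps 1 and 2 hold whatever messages are received, which proves (P1).

*Step 3: disagreement.* Let $i,j$ be adjacent normal agents, and consider any candidate $p$. If all normal agents are flagged, then $a_i^p=a_j^p=s_p$, and both scaled candidates vanish. Otherwise $z_i^p=z_j^p$ by Lemma 3. Lemma 4(b) and (5) then show that the scaled candidates differ by at most $\theta(k+M)$.

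The weights in (6) are common to all agents. Hence $\|y_i(k)-y_j(k)\|\le\theta(k+M)$ at every multiple $k$ of $M$. Since the estimates are held and $\theta$ is nonincreasing, (P3) follows.

*Step 4: exactness.* Suppose that from $t_p$ on no normal agent accepts a Byzantine message. By Lemma 3, no flag is raised from epoch $p$ on.

Every alarm during $(s_p,s_{p+1})$ now answers a normal agent's alarm at the preceding usable instant. By Lemma 4(a), each agent sends at most one alarm during $[s_p,s_{p+1})$. So the alarms in this interval occur within its first $N$ usable instants, which precede $u_p$.

Neither (A1) nor (A2) therefore applies at $s_{p+1}$, and no alarm is ever sent again. For $p'>p$, the scaled candidate is $(1-\epsilon_{p'})z^{p'}$, which tends to $y^*_{\mathcal H}$ by Lemma 3. Now (6) gives (P2). ∎

**Remark 2.** Algorithm 1 also limits where an undetected attacker can lead the agents when $\Gamma<\infty$. Let $\Lambda_i(k)\in[0,1]$ be the sum of the two coefficients in (6), which agent $i$ knows. By (7),
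$$\|y_i(k)-\Lambda_i(k)y^*_{\mathcal H}\|\le\Lambda_i(k)\Big(\frac{|\mathcal B|\Gamma}{|\mathcal H|\sigma}+o(1)\Big).$$
The attacker can still force a retreat to the origin. On ambiguous networks, a worst-case error of that size is unavoidable. In Lemma 5, take one window of each sign. Their optima are $w$ and $-w$, while (P3) makes their estimates merge. In one of these two undetected attacks, $\limsup_k\|y_i(k)-y^*_{\mathcal H}\|\ge\|w\|$.

### B. Consensus Rates

**Corollary 1.** Let Assumptions 1 and 2 hold on an ambiguous network, and let $R<\infty$.

(a) If $k\varphi(k)/M\to\nu\in(0,\infty]$, then $\theta(k)=c/k$ is achievable if and only if
$$c\ge\begin{cases}R,&\nu\ge R,\\ \nu\,e^{R/\nu-1},&\nu<R.\end{cases}$$

(b) If $k\varphi(k)\ln k/M\to\nu\in(0,\infty)$, then $\theta(k)=ck^{-\beta}$, with $c,\beta>0$, is achievable if and only if $\beta\le e^{-R/\nu}$.

(c) Some $\theta\to0$ is achievable if and only if $\sum_k\varphi(k)=\infty$.

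*Proof:* (a) For finite $\nu$, we have $D(b,m)=(\nu+o(1))\ln(m/b)$ as $b\to\infty$, uniformly in $m\ge b$. Hence
$$J=\inf_{x\ge1}\Big(\frac cx+\nu\ln x\Big)=\begin{cases}c,&c\le\nu,\\ \nu\,(1+\ln(c/\nu)),&c>\nu.\end{cases}$$
For $\nu=\infty$, comparison with large finite $\nu$ gives $J\ge c$, and $m=b$ gives $J\le c$. Now solve $J\ge R$.

(b) Here $D(b,m)=(\nu+o(1))\ln(\ln m/\ln b)$ uniformly. Taking $m=\lceil b^x\rceil$ with $x>\max\{1,1/\beta\}$ gives $J\le\nu\ln x$. If $1<x<1/\beta$, then $b\,\theta(m)\to\infty$ uniformly for $m\le b^x$, while $D(b,m)\ge(\nu-o(1))\ln x$ for $m>b^x$. Thus $J=\nu[\ln(1/\beta)]_+$.

(c) A convergent sum gives $J=0$. If the sum diverges, let $b(m)$ be the least $b\in[1,m]$ with $D(b,m)\le\sqrt b$. Then $b(m)$ is nondecreasing and unbounded. For $\theta(m)=b(m)^{-1/2}$, the expression in (1) is at least $\sqrt b$, so $J=\infty$. ∎

**Remark 3.** For the unconstrained problem, $R=\infty$ and the criterion is $J=\infty$. Part (c) is unchanged. Under (a), $\theta$ is achievable exactly when $k\theta(k)\to\infty$. Under (b), no power law is achievable.

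### C. Summable Thresholds

The two tests bound the total drift of an undetected neighbor exactly when $\varphi$ is summable. In that case, put
$$\Phi(b)=D(b,\infty)+(1-1/M)\varphi(b+1).$$

**Theorem 2.** Let Assumptions 1 and 2 hold on an ambiguous network, with $R<\infty$ and $\sum_k\varphi(k)<\infty$. Consider protocols that satisfy (P1), and satisfy (P2) for $\mathcal B=\emptyset$.

(a) For every such protocol, there are costs and an undetected attack under which two adjacent normal agents converge to limits at distance at least
$$\max_{b\ge0}\frac{R-2\Phi(b)}{b+N/2}>0 .$$
This holds even if the costs are restricted to $\frac\sigma2\|y-c_i\|^2$ with $c_i\in Y$.

(b) For these quadratic costs, if $M=1$ and $\Phi(2N)\ge R$, some such protocol keeps the limits of adjacent normal agents, under every attack, within
$$\Delta=\max_{b>2N}\frac{R-2\Phi(b)}{b-2N}.$$

*Proof:* Both maxima exist, because their terms are eventually positive and tend to zero.

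(a) Apply Lemma 5 with $\|w\|=R$. By Lemma 1, every copy converges. Runs $\pm$ converge to $\pm w$, so at time $b$ the estimate of $x^\pm$ is within $\Phi(b)$ of $\pm w$. It moves by at most $\Phi(b)$ afterwards. The two limits are therefore at least $2R-4\Phi(b)$ apart. Some edge on a path of length at most $2b+N$ has the stated gap, and Lemma 5(a) supplies the attack.

(b) During steps $1,\dots,2N$, perform one table exchange and one flag exchange as in Algorithm 1. Use the points $c_i$ as entries, and accept only entries in $Y$. Let $z_i\in Y$ be the mean of the table, with blanks read as $0$. As in Lemma 3, either all normal agents are flagged or they hold the same $z_i$. If $\mathcal B=\emptyset$, this point is the optimum and there is no flag.

Flagged agents send an alarm at $2N+1$. Every other agent relays, at the next step, the first alarm sent to it from $2N+1$ on. Let $b_i+1$ be the alarm time of $i$. For normal neighbors, either $|b_i-b_j|\le1$ or both are infinite.

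Set $y_i(k)=\xi_i(k)z_i/R$, where $\xi_i(k)=[R-\Phi(k)]_+$ for $k\le b_i$. This is zero up to time $2N$, and its increments are at most $\varphi(k)$. After $b_i$, move $\xi_i$ by $\varphi(k)$ per step toward
$$\tau(b_i)=\min\{R,\ \Delta\,(b_i-2N)\},$$
stopping on arrival. The definition of $\Delta$ and the condition $\Phi(2N)\ge R$ give
$$\xi_i(b_i)-\Phi(b_i)\le[R-2\Phi(b_i)]_+\le\tau(b_i)\le R\le\xi_i(b_i)+\Phi(b_i).$$
Hence $\xi_i\to\tau(b_i)$, and $\xi_i\to R$ if there is no alarm.

If all normal agents are flagged, they stay at $0$. Otherwise they share $z_i$, and the claim follows because $\tau$ is $\Delta$-Lipschitz. ∎

**Remark 4.** The obstruction comes from tying the threshold to the clock. In the proof of (b), use instead $\xi_i(k)=0$ for $k\le2N$ and $\xi_i(k)=R\min\{1,(b_i-2N)/(k-2N)\}$ afterwards, in the spirit of [8]. Every normal path then has length at most $2R$, and normal neighbors differ by at most $R/(k-2N)$. So for quadratic costs, a test on cumulative path length bounds the attackers' drift while allowing consensus and attack-free exactness. This variant does not recover the optimum after isolation.

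## VI. Numerical Example

The values below evaluate the formulas; no simulation is involved. Take a ring of eight agents with $r=1$ and $R=1$. The ring is $1$-isolatable and ambiguous. As in [1], use a step of $10^{-4}$ s and a minimal interval of $0.1$ s, so $M=1000$. With $t$ in seconds, Corollary 1 gives:

| Threshold for large $t$ | Best disagreement bound |
|---|---|
| a positive floor, or $0.1/t$ | $10^{-4}/t$ |
| $0.01/t$ | about $0.081/t$ |
| $0.005/t$ | about $892/t$ |
| $0.1/(t\ln t)$ | power law with exponent $1/e$ |
| summable | no consensus |

Halving the threshold from the second row to the third multiplies the optimal constant by about $11{,}000$.

The simulation in [1] uses the squared threshold $10^{-3}+1.2e^{-0.15t}$, which belongs to the first row. Suppose the floor is removed and the step is $0.1$ s, so that $M=1$ and $\varphi(k)=\sqrt{1.2}\,e^{-0.0075k}$. For quadratic costs, Theorem 2 places the least possible worst-case permanent disagreement between $8.4\times10^{-4}$ and $8.7\times10^{-4}$.

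## VII. Conclusion

In the synchronous model studied here, the inequality $J\ge R$ describes exactly how the hybrid detector limits consensus on ambiguous isolatable networks. Thresholds below $MR/k$ slow consensus, and thresholds that bound an attacker's total drift prevent it.

Algorithm 1 attains every achievable disagreement bound. However, its epochs are long, its messages contain $O(Nq)$ numbers, and we prove no rate for (P2). The best such rate, and the criterion for nonsymmetric decision sets, remain open.

## VIII. Appendix

### A. Proof of Lemma 2

Let $t_1$ be the first slot, and suppose that $t_p$ has been chosen.

For $p\ge2$, $a<t_p$ and $k\ge s_p$, taking $m=k+M$ in (2) gives $g_{p-1}(a,k)\le t_p\theta(s_p)$. This is at most $\epsilon_{p-1}$ for a late enough slot $s_p$, which gives (S1).

Next put $\kappa_k=n_p(k-M)/(k+M)$. Then $\kappa_k\le1$, and $\kappa_k\to1$ because the usable instants have density one. For $a\ge k-M$,
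$$g_p(a,k)\ge\kappa_k\inf_{m\ge k+M}\{(k+M)\theta(m)+D(k+M,m)\}.$$
The lower limit of the right side is $J\ge R>R_p+\epsilon_p$. So (S2) holds for a late enough slot $u_p$.

Since $\sum_{k\in\mathcal S}\varphi(k)=\infty$, finitely many increments of the size allowed in (S3) bring $\mu_p$ to $1$. This defines $t_{p+1}$.

For (4), the case $a=\infty$ is trivial. For finite $a$, write
$$\psi(n)=\inf_{m\ge n}\{n_p(a)\theta(m)+D(n,m)\}.$$
Additivity of $D$ gives $\psi(n)\le\psi(n+1)+D(n,n+1)$. Also $\psi(n+1)\le\psi(n)$: the terms with $m>n$ decrease, and the term $m=n$ is at least $n_p(a)\theta(n+1)$. Therefore
$$0\le\psi(k)-\psi(k+M)\le D(k,k+M)\le\varphi(k).$$
Since $g_p(a,k)=\psi(k+M)$, this proves (4).

Finally, $n_p(a^+)=n_p(a)+1$. Replacing $a$ by $a^+$ thus raises every term in (2) by at most $\theta(k+M)$, which proves (5). ∎

### B. Proof of Lemma 3

Suppose two adjacent normal agents finish some iteration with different tables. Then they raise their flags. Since $\mathcal G-\mathcal B$ is connected, every normal agent is flagged by $s_p$.

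Otherwise, all normal agents finish each iteration with the same table, and so they have the same iterates. The entry of a normal agent is its true gradient, because that entry is correct in its own table. The table sum therefore differs from $\sum_{i\in\mathcal H}\nabla f_i(x)$ by at most $|\mathcal B|\Gamma$.

The map
$$x\mapsto\Pi_Y\Big(x-\frac1{NL}\sum_{i\in\mathcal H}\nabla f_i(x)\Big)$$
fixes $y^*_{\mathcal H}$ and has Lipschitz constant at most $1-|\mathcal H|\sigma/(NL)$. Sum the geometric series of errors, and then project onto the ball of radius $R_p$. This gives (7) with
$$\eta_p=\Big(1-\frac\sigma{NL}\Big)^p\|y^*_{\mathcal H}\|+\big[\|y^*_{\mathcal H}\|-R_p\big]_+\longrightarrow0 .$$

If no Byzantine message is accepted during the epoch, then after $N-1$ slots every normal table contains exactly the normal agents' own entries. The tables agree, no flag is raised, and the gradient error is zero. ∎
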